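# Stability of Hex Reliability Games at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent failures can give a non-empty core to a game that has none. We ask how unreliable a large network must be for this to happen. We answer this for the $n\times n$ Hex board, where each cell is an agent that survives independently with probability $r$, and the goal is to connect two opposite sides. For fixed $r\in(0,1)$ and all large $n$, the core is non-empty if and only if $r\le 1/2$, the percolation threshold.

At the threshold, the answer depends on the shape of the board. For a parallelogram tiled by sufficiently small hexagons, the core is non-empty if its electrical conductance is below an explicit constant $a^*\approx1.039$, and empty if it is at least $3/2$. The range in between remains open. Paying each cell in proportion to the electric power it would dissipate is asymptotically stable exactly when the conductance is at most $a^*$. Our main tool is an asymptotically sharp bound on the probability that an arbitrary set of cells contains a critical percolation crossing.

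## 1 Introduction

Suppose a region is covered by relay stations, one in each cell of a hexagonal grid, and each with a different owner. A planner offers a reward for carrying a message across the region, and every station may fail. If the stations are dependable, no division of the reward is stable. The upper and lower halves of the region can each do the job alone, so each can demand almost everything. If failures are common, the owners need one another. At what failure rate does a stable agreement become possible? What should it pay each owner?

This is a *reliability game* in the sense of Bachrach, Meir, Feldman and Tennenholtz [3], who observed on a five-link network that failures may create a core. Their general positive results, and those of Bachrach, Kash and Shah [2], show that failures preserve stability that is already present. Our game is unstable without failures, so these results do not apply.

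**Our contribution** We show that on large Hex boards, with a fixed common survival probability $r\in(0,1)$, the core is non-empty exactly when $r\le1/2$ (Theorem 1). The main case is $r=1/2$, which we study on all parallelogram boards as the cells shrink. There we determine the best limiting value of a coalition of a given size, where size is measured by electric power (Theorem 2). No coalition, however finely scattered, does better than a strip along the lines of current. This tells us exactly when payment by electric power is asymptotically stable (Corollary 1). A small correction to that payment lies in the exact core when the conductance is below $a^*\approx1.039$ (Theorem 3). The Hex board has conductance $1$, so it meets this condition by about four percent.

Section 2 gives definitions and the percolation results we use. Section 3 defines the game and treats $r\ne1/2$. Section 4 bounds coalition values at $r=1/2$, and Section 5 constructs core imputations. Section 6 discusses related work.

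## 2 Preliminaries

**Reliability games** Take a monotone simple game on agents $N$, and let each agent survive independently with probability $r$. In the *reliability extension* [3], the value $v(C)$ is the probability that the survivors in $C$ form a winning coalition. An *imputation* is a vector $p\ge0$ with $p(N)=v(N)$, where $p(C)=\sum_{i\in C}p_i$. It is in the *core* if $p(C)\ge v(C)$ for all $C$. A sequence of imputations is *asymptotically stable* if $\max_C\,(v(C)-p(C))\to0$.

**Cells and quads** Tile the plane by regular hexagons, called *cells*, with adjacent centres at distance $\delta$ and one centre at the origin. A *quad* is a closed Jordan domain with two disjoint boundary arcs, its source and target. A set of cells *crosses* a quad if its union contains a path in the quad from source to target. The quad is *crossed* if the surviving cells cross it.

Every quad can be mapped conformally onto a rectangle $[0,1]\times[0,a]$, with source and target going to the vertical sides. The number $a$ is its *conductance*.

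We write $c,K$ for positive constants that do not depend on $\delta$ or on the coalition, and may change from line to line.

**Percolation** We use the FKG and BK inequalities and the Russo–Seymour–Welsh (RSW) bounds. For $r>1/2$, a fixed parallelogram is crossed with probability tending to $1$ as $\delta\to0$. For $r<1/2$, cluster diameters have exponential tails. See [6] for all of these. The remaining facts concern $r=1/2$.

**(P1) Cardy's formula** [18]. As $\delta\to0$, a quad of conductance $a$ is crossed with probability tending to $\Phi(a)$. In the form given in [13],
$$\Phi(a)=\frac{2^{7/3}\pi^2}{\sqrt3\,\Gamma(1/3)^3}\int_0^a e^{-\pi t/3}\prod_{m\ge1}\left(1-e^{-2\pi mt}\right)^4dt .$$
We have $\Phi(1)=1/2$ and $\Phi(\infty)=1$.

**(P2) Conformal invariance** ([7]; [12, §2.3]). The joint law of the crossing indicators of finitely many quads converges as $\delta\to0$. The limit is invariant under conformal maps of a simply connected domain containing the quads.

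**(P3) Gluing** [17, Proposition 4.1 and Theorem 1.19]. Let $Q$ be a quad in a bounded domain $V$, let $\Gamma$ be a finite union of lines, and let $\epsilon>0$. Some Boolean function of the crossing indicators of finitely many quads in $V\setminus\Gamma$ equals the crossing indicator of $Q$ with limiting probability at least $1-\epsilon$.

**(P4) Paths and arms.** The set of self-avoiding surviving paths in a bounded region is tight as a random compact set of curves, in the uniform distance up to reparametrization [1].

Six disjoint paths cross an annulus of radii $s<t$, some surviving and some failed, with probability at most $K(s/t)^{5/2}$ for small $\delta$. Let $\alpha(t)$ be the probability of four alternating such paths from a cell to distance $t\delta$, with $\alpha(t)=1$ for small $t$. Then $\alpha(s)\le K(t/s)^{3/2}\alpha(t)$ for $1\le s\le t$. These bounds follow from the arm exponents $35/12$ and $5/4$ and quasi-multiplicativity [15, 19].

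**(P5) The spectral sample** [11]. Let $f$ be the $0/1$ crossing indicator of a parallelogram $Q$, with Fourier–Walsh coefficients $\hat f(S)$. The *spectral sample* $\mathcal S$ is a random set of cells with $\Pr[\mathcal S=S]=4\hat f(S)^2$ for $S\neq\emptyset$. We identify a square with the cells whose centres it contains.

(a) Fix a compact set $Q'$ in the interior of $Q$. Let $B\subseteq Q'$ be a square of side $\rho\ge K\delta$, and let $B'$ be the concentric square of side $\rho/3$. Call $B$ *pivotal* if changing its cells can change $f$. For a set $W$ of cells disjoint from $B$, put
$$\Lambda=E\big[\Pr(B\text{ is pivotal}\mid\text{cells outside }W)^2\big].$$
For $i,j\in B'$, with constants depending only on $Q$ and $Q'$,
$$\begin{aligned}
\Pr[\mathcal S\cap B\ne\emptyset=\mathcal S\cap W]&\le4\Lambda,\\
\Pr[i\in\mathcal S,\ \mathcal S\cap W=\emptyset]&\ge c\Lambda\,\alpha(\rho/\delta),\\
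\Pr[i,j\in\mathcal S,\ \mathcal S\cap W=\emptyset]&\le K\Lambda\,\alpha(\rho/\delta)\,\alpha(|i-j|/\delta).
\end{aligned}$$
These are Lemma 2.2 and Propositions 5.2 and 5.3 of [11], with §5.6 there for general quads.

(b) Let $Q$ be a rectangle and fix $k$. The probability that $\mathcal S$ is non-empty and meets at most $k$ squares of a grid of side $\rho$ tends to $0$ as $\delta\to0$ and then $\rho\to0$ [11, (1.10), §4 and §10].

## 3 Hex Reliability Games

**Definition 1 (The Hex Reliability Game).** *A board is a parallelogram $D$ with two opposite sides as source and target. The agents $N$ are the cells that meet $D$. The value $v(C)$ is the probability that the survivors in $C$ cross $D$.*

The usual $n\times n$ Hex board is a $60^\circ$ rhombus whose sides each run through $n$ cell centres. Every rhombus has conductance $1$, since a reflection exchanges its two pairs of sides.

**Theorem 1 (The Stability Threshold).** *Fix $r\in(0,1)$. For all sufficiently large $n$, the game on the $n\times n$ Hex board has a non-empty core if $r\le1/2$, and an empty core if $r>1/2$.*

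The case $r=1/2$ will follow from Theorem 3. For $r<1/2$ we use a criterion that holds for any monotone simple base game. Let $P$ be the set of *critical* survivors: those whose removal turns the set of all survivors from winning to losing. Let $q$ be the probability that the survivors win and $P=\emptyset$.

**Lemma 1.** *Join agents $i$ and $j$ when $\Pr[i,j\in P]\ge|N|q$. If the resulting graph on $N$ is connected, then the core is non-empty.*

*Proof.* When the survivors win, split the unit reward equally among $P$, or among $N$ if $P=\emptyset$. Let $p$ be the expected payoffs. Given $\emptyset\neq C\ne N$, choose joined agents $i\in C$ and $j\notin C$.

If the survivors in $C$ win and $P\ne\emptyset$, then $P\subseteq C$ and $C$ gets the whole reward. This has probability at least $v(C)-q$. If $i,j\in P$, the survivors in $C$ lose, but $C$ gets at least $1/|N|$. Hence $p(C)\ge v(C)-q+q$. □

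*Proof of Theorem 1 for $r\ne1/2$.* For $r>1/2$, split the board lengthwise into two halves. Both have value tending to $1$, so the core is eventually empty.

Let $r<1/2$ and rescale so that $\delta=1$. Number the rows $1,\dots,n$ from source to target. Let $e_1,e_2$ be the lattice vectors along rows and columns, at angle $60^\circ$. Write $0\leftrightarrow z$ for connection by survivors. By FKG, $-\log\Pr[0\leftrightarrow z]$ is subadditive. Hence
$$\nu(z)=\lim_{k\to\infty}-\tfrac1k\log\Pr[0\leftrightarrow kz]$$
exists, is subadditive, and satisfies $\Pr[0\leftrightarrow z]\le e^{-\nu(z)}$. It is invariant under the lattice symmetries.

The vector $2e_2-e_1$ is perpendicular to the rows. Put $\tau=\nu(2e_2-e_1)/2$, which is positive by exponential decay. A vector $z$ that advances $k$ rows and its mirror image sum to $k(2e_2-e_1)$, so $\nu(z)\ge k\tau$. Thus $v(N)\le n^2e^{-\tau(n-1)}$. If the survivors win and none is critical, Menger's theorem gives two disjoint crossings. By BK,
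$$q\le n^4e^{-2\tau(n-1)}.\tag{1}$$

Since $3e_2=(2e_2-e_1)+(e_1+e_2)$, and the two summands differ by a rotation, $\nu(e_2)\le4\tau/3$. So there are constants $k,\ell$ such that, with probability at least $e^{-3\tau k/2}$, the origin is joined to $ke_2$ by survivors within distance $\ell$ of the origin.

Let $x,y$ be adjacent cells in rows $j,j+1$. Let $Z$ consist of the cells of the board within distance $10\ell$ of the column of $x$. Let $A$ be the event that $x$ and $y$ survive and that, using survivors in $Z$ outside rows $j,j+1$, the cell $x$ is joined to row $1$ and $y$ is joined to row $n$.

To produce $A$, chain translates of the event above along a column of $Z$ that is more than $\ell$ from its sides. Omit the translates that come near rows $1,j,j+1,n$, and complete both paths with a bounded number of further survivors. By FKG, $\Pr[A]\ge ce^{-3\tau n/2}$.

Let $A'$ be the event that both of the following hold:

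- All cells of rows $j,j+1$ within $3\sqrt n$ of $x$, other than $x$ and $y$, fail.
- The board has no surviving path of diameter at least $\sqrt n$ outside $Z$.

The events $A$ and $A'$ depend on disjoint sets of cells. By FKG and exponential decay, $\Pr[A']\ge e^{-K\sqrt n}$.

On $A\cap A'$ a crossing exists, and every crossing stays within $\sqrt n+1$ of $Z$. So for large $n$, every crossing passes through both $x$ and $y$. Therefore
$$\Pr[x,y\in P]\ge e^{-3\tau n/2-K\sqrt n}.$$
By (1), this exceeds $n^2q$ for large $n$. Such pairs $x,y$ form a connected graph, so Lemma 1 applies. □

## 4 Coalition Values at the Threshold

From now on $r=1/2$, the board $D$ is fixed, and $\delta\to0$. Let $a$ be the conductance of $D$, and let $\psi:D\to[0,1]\times[0,a]$ be the corresponding conformal map.

**Definition 2 (The Electric Imputation).** *For a planar set $A$, let $\lambda(A)=\operatorname{area}(\psi(A\cap D))/a$. We apply $\lambda$ to a coalition through the union of its cells. The electric imputation pays $v(N)\lambda(\{i\})$ to agent $i$.*

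If $D$ is a uniform conducting plate with a voltage between source and target, then $\lambda(A)$ is the fraction of the power dissipated in $A$. On a rectangle $\lambda$ is normalized area, so all interior cells are paid equally.

**Theorem 2 (Strips Are the Best Coalitions).** *For $r=1/2$ and any board of conductance $a$, as $\delta\to0$,*
$$v(C)\le\Phi\big(a\lambda(C)\big)+o(1)\qquad\text{uniformly over }C\subseteq N.$$
*For each $x\in[0,1]$, there are coalitions with $\lambda(C)\to x$ and $v(C)\to\Phi(ax)$.*

The proof has two steps. We first show that a region in which a positive fraction of the cells is missing acts like a hole. We then bound the crossing probability of a board with holes.

### 4.1 From coalitions to holes

**Lemma 2.** *Let $f:2^N\to\{0,1\}$ be monotone, and let $X$ be a uniformly random subset of $N$. Put $\mu=Ef(X)$ and $w(C)=Ef(X\cap C)$. Then*
$$(1-\mu)^2w(C)\le\sum_{\emptyset\ne S\subseteq C}\hat f(S)^2,\qquad\sum_{S\not\subseteq C}\hat f(S)^2\le\mu-w(C).$$

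*Proof.* Let $g=E[f(X)\mid X\cap C]$. The first sum is $E(g-\mu)^2$, and the second is $\mu-Eg^2$. By monotonicity, $g=1$ with probability at least $w(C)$. □

**Lemma 3.** *In the setting of (P5a), every set $A$ of cells in $B'$ satisfies*
$$\Pr[\mathcal S\cap A\ne\emptyset=\mathcal S\cap W]\ge c\,(\delta^2|A|/\rho^2)^{3/4}\Lambda .$$

*Proof.* Put $R=\rho/\delta$ and $M=|\mathcal S\cap A|\,\mathbf 1_{\mathcal S\cap W=\emptyset}$. By (P5a), $EM\ge c|A|\Lambda\alpha(R)$. By (P4) and (P5a),
$$EM^2\le K\Lambda\alpha(R)^2R^{3/2}\sum_{i,j\in A}\max(1,|i-j|/\delta)^{-3/2}\le K\Lambda\alpha(R)^2R^{3/2}|A|^{5/4}.$$
The last step holds because the $l$-th nearest cell to $i$ contributes at most $Kl^{-3/4}$. Now use $\Pr[M>0]\ge(EM)^2/EM^2$. □

**Lemma 4 (Dilution).** *Let $Q$ be a rectangle and let $\eta,\epsilon>0$. There are finitely many squares in $Q$ such that, for small $\delta$, the following holds. If a set $T$ contains at least an $\eta$ fraction of the cells of each square, then the survivors outside $T$ cross $Q$ with probability at most $\epsilon$.*

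*Proof.* By Lemma 2 and RSW, this probability is at most $K\Pr[\mathcal S\ne\emptyset=\mathcal S\cap T]$.

We first dispose of the boundary. Let $f'$ be the crossing indicator of a slightly smaller concentric rectangle. The probability that $\mathcal S$ contains a cell on which $f'$ does not depend is at most $4\Pr[f\ne f']$. Both crossing events are sandwiched between those of two rectangles with nearly equal conductances, so this bound is small by (P1). Thus, given $\epsilon'>0$, there is a compact set $Q''$ in the interior of $Q$ with $\Pr[\mathcal S\not\subseteq Q'']\le\epsilon'$ for small $\delta$. Fix a compact neighbourhood $Q'$ of $Q''$, also in the interior.

Let $B_1,B_2,\dots$ be the squares of a grid of small side $\rho$ that meet $Q''$. The squares in the statement are the $B_l'$. Apply Lemma 3 with $A=T\cap B_l'$ and $W=T\setminus B_l$. With the first inequality of (P5a), this gives
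$$\Pr[\emptyset\ne\mathcal S\cap T\subseteq B_l]\ge c\eta^{3/4}\Pr[\mathcal S\cap B_l\ne\emptyset=\mathcal S\cap T],$$
where $c$ does not depend on $\rho$.

The events on the left are disjoint. So if $M$ counts the squares $B_l$ that meet $\mathcal S$, then $E[M\mathbf 1_{\mathcal S\cap T=\emptyset}]\le1/(c\eta^{3/4})$. Therefore
$$\Pr[\mathcal S\ne\emptyset=\mathcal S\cap T]\le\epsilon'+\frac1{c\eta^{3/4}k}+\Pr[\mathcal S\text{ meets between }1\text{ and }k\text{ grid squares}].$$
Choose $\epsilon'$ small, then $k$ large, and then $\rho$ small by (P5b). □

**Lemma 5.** *Let $\delta_n\to0$, let $C_n$ be coalitions with $\lambda(C_n)\to x$, and let $\epsilon>0$. There are a finite union $H$ of disjoint closed squares in the interior of $D$, with $\lambda(H)\ge1-x-\epsilon$, and a compact set $F\subseteq D\setminus H$, such that along a subsequence*
$$v(C_n)\le\Pr[D\text{ is crossed by a path in }F]+\epsilon .$$

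*Proof.* Pass to a subsequence along which the indicator of the union of the cells of $N\setminus C_n$ converges weak-$*$ in $L^\infty(D)$ to some $\theta$ with $0\le\theta\le1$. Then $1-x=\int\theta\,d\lambda\le\lambda(\theta>0)$.

For a point $z$ and $\rho=4^{-j}$, consider $[2\rho,3\rho]\times[-3\rho,3\rho]$ and its three rotations by right angles, translated by the cell centre nearest to $z$. Let $b_j(z)$ be the upper limit, as $n\to\infty$, of the probability that the survivors in $C_n$ cross one of these four rectangles the short way.

Suppose $z$ is an interior Lebesgue point of $\theta$ with $\theta(z)>0$. For large $j$, the average of $\theta$ over each of the rescaled squares from Lemma 4 exceeds $\theta(z)/2$. That lemma, with $\eta=\theta(z)/2$, therefore gives $b_j(z)\to0$ as $j\to\infty$.

Let $Y$ be the set of points $z\in D$ at distance more than $4^{2-j_0}$ from $\partial D$ that satisfy $b_j(z)\le1/32$ for all $j\ge j_0$. For large $j_0$, we have $\lambda(Y)>1-x-\epsilon$.

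Take $J>j_0$. At most $K16^J$ grid squares of side $4^{-J}$ meet $Y$. Choose a point $z\in Y$ in each. A crossing of $D$ that touches the square of $z$ crosses one of the four rectangles around $z$ at every scale $j_0\le j\le J$. For large $n$, different scales use disjoint cells. So the probability that a crossing by survivors in $C_n$ touches any of these squares has upper limit at most
$$K16^J\,32^{-(J-j_0)}.$$
This is below $\epsilon$ for large $J$. Let $F$ be $D$ minus the interiors of the squares, and obtain $H$ by shrinking each square slightly. □

### 4.2 Boards with holes

Fix $H$ and $F$ as in Lemma 5. Widen $D$ to a parallelogram $D^+$ by slightly prolonging its source and target at both ends. Let $U$ be the interior of $D^+$ minus $H$.

**Lemma 6.** *The limiting joint law of the crossing indicators of finitely many quads in $U$ is invariant under every conformal map $\varphi$ of $U$.*

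*Proof.* Let $\Gamma$ be the union of the lines through the sides of the squares of $H$. The components of $U\setminus\Gamma$ are convex. The claim holds for quads in $U\setminus\Gamma$, by (P2) within each component and by independence between components.

Any quad $Q\subset U$ has a simply connected neighbourhood $V\subseteq U$. By (P3), its indicator equals, up to error probability $\epsilon$, a function of the indicators of finitely many quads in $V\setminus\Gamma$. By (P2) applied to $V$, the indicator of $\varphi(Q)$ is approximated equally well by the same function of the image quads. Apply this to each of the given quads and let $\epsilon\to0$. □

A crossing could wind around a hole and nearly touch itself, and so fit in no fixed quad inside $U$. The next lemma shows that we can do without such crossings.

By (P4) and Skorokhod's theorem, we may pass to a subsequence and couple the configurations so that the sets of self-avoiding surviving paths in a large disc converge almost surely. The limit $\mathcal P$ is a compact set of curves, closed under taking subcurves.

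**Lemma 7.** *Almost surely, for every curve $\gamma\in\mathcal P$ in $D$ with distinct endpoints, $\mathcal P$ contains a simple arc with the same endpoints that lies in the trace of $\gamma$.*

*Proof.* Fix a rational $\epsilon>0$. By (P4) and a union bound, the probability of six arms across some annulus of radii $\sigma$ and $\epsilon/2$ centred in $D$ is $O(\sigma^{1/2})$ for large $n$. So almost surely, for each such $\epsilon$, there is a $\sigma$ for which no such annulus exists for infinitely many $n$.

Let $s<t$ be the first and last visits of $\gamma:[0,1]\to D$ to a point $z$. We claim that erasing the loop $\gamma[s,t]$ leaves a curve of $\mathcal P$. This is clear if $s=0$, if $t=1$, or if the loop is constant. Otherwise, take $\epsilon$ so small that all three parts of $\gamma$ leave the closed disc $\Delta$ of radius $\epsilon$ about $z$.

Take surviving paths $\gamma_n\to\gamma$. Each has two disjoint strands across $\Delta$, through $\gamma_n(s)$ and $\gamma_n(t)$, and both of these points tend to $z$. If the strands lie in different surviving clusters of $\Delta$, a failed path separates them and also passes close to $z$. This gives six arms. So for infinitely many $n$, the strands lie in one cluster.

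For such $n$, follow $\gamma_n$ to its first visit to this cluster, move inside the cluster to its last visit, and continue along $\gamma_n$. The result is a self-avoiding surviving path. Since $s$ and $t$ are the first and last visits to $z$, these paths approach the curve with the loop erased as $n\to\infty$ and then $\epsilon\to0$. This proves the claim.

Now repeatedly erase a loop of greatest duration, keeping the curve constant on the erased time interval. These intervals are disjoint, so their lengths tend to zero, and the curves converge uniformly to a simple arc. It belongs to $\mathcal P$, because $\mathcal P$ is closed. □

**Lemma 8.** $\displaystyle\limsup_{\delta\to0}\Pr[D\text{ is crossed by a path in }F]\le\Phi\big(a(1-\lambda(H))\big).$

*Proof.* By the classical slit mapping theorem (see [8]), there are $b>0$ and a conformal map $\varphi$ from $U$ onto $(0,1)\times(0,b)$ minus finitely many horizontal segments. It takes the source and target of $D^+$ to the vertical sides. Its real part is the electric potential in $U$ with the holes insulated.

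Fix a small $\epsilon>0$. Call a quad in $U$ *good* if $\operatorname{Re}\varphi<\epsilon$ on its source and $\operatorname{Re}\varphi>1-\epsilon$ on its target.

Work along a subsequence that attains the upper limit, coupled as above. By Fatou's lemma, the upper limit is at most the probability of the event $E$ that $\mathcal P$ contains a curve in $F$ from source to target. On $E$, Lemma 7 gives a simple such arc. A subarc of it lies in $U$ and runs from $\{\operatorname{Re}\varphi<\epsilon\}$ to $\{\operatorname{Re}\varphi>1-\epsilon\}$. Thickening this subarc and shortening it slightly gives a good quad that is crossed by all nearby curves.

The space of curves is separable, so a fixed countable family $Q_1,Q_2,\dots$ of good quads suffices for all such arcs. Almost surely on $E$, one of them is crossed for all large $n$. By Lemma 6,
$$\Pr[E]\le\sup_m\lim_{\delta\to0}\Pr[\text{one of }\varphi(Q_1),\dots,\varphi(Q_m)\text{ is crossed}].$$
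A crossing of any $\varphi(Q_i)$ contains a crossing of $[\epsilon,1-\epsilon]\times[0,b]$. Using (P1) and letting $\epsilon\to0$, we get $\Pr[E]\le\Phi(b)$.

We bound $b$ by the length–area method. Let $\psi^+$ map $D^+$ onto $[0,1]\times[0,a^+]$, and put $g=\psi^+\circ\varphi^{-1}$. Almost every horizontal segment across $(0,1)\times(0,b)$ avoids the slits. It is mapped by $g$ to a curve of length at least $1$. By Cauchy–Schwarz, $\int|g'|^2\ge1$ along it. Integrating over the height gives
$$b\le\operatorname{area}(\psi^+(U))=a^+-\operatorname{area}(\psi^+(H)).$$
As $D^+$ shrinks to $D$, we have $a^+\to a$ and $\psi^+\to\psi$ locally uniformly. So the right side tends to $a(1-\lambda(H))$. □

*Proof of Theorem 2.* If the uniform bound fails, it fails by a fixed amount along a sequence with $\lambda(C_n)\to x$. Along a subsequence, Lemmas 5 and 8 give $\limsup v(C_n)\le\Phi(a(x+\epsilon))+\epsilon$. For small $\epsilon$, this is a contradiction.

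For $x>0$, let $C$ consist of the cells that meet $\psi^{-1}([0,1]\times[0,ax])$. This quad has conductance $ax$, and $\lambda(C)\to x$. By (P1) and the upper bound, $v(C)\to\Phi(ax)$. For $x=0$, take $C=\emptyset$. □

## 5 The Core at the Threshold

Theorem 2 reduces asymptotic stability to a property of $\Phi$.

**Lemma 9.** *The equation $t\Phi'(t)=\Phi(t)$ has a unique positive root $a^*$, and $a^*>1$. The function $\Phi(t)/t$ tends to $0$ at $0$. Its derivative is positive on $(0,a^*)$ and negative on $(a^*,\infty)$. Moreover, $2\Phi(t/2)>\Phi(t)$ for $t\ge3/2$.*

*Proof.* By the product in (P1), $\log\Phi'$ is strictly concave and tends to $-\infty$ at both ends. So $\Phi''$ changes sign once, from positive to negative.

The function $h(t)=t\Phi'(t)-\Phi(t)$ has derivative $t\Phi''(t)$. It therefore rises from $0$ and then falls to $-1$, vanishing exactly once. Also $(\Phi(t)/t)'=h(t)/t^2$. Since $\Phi'(1)\approx0.5202$ exceeds $\Phi(1)=1/2$, we have $a^*>1$. Numerically, $a^*\approx1.039$.

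Finally, $(\log\Phi')'(3/4)\approx-0.82$, so $\Phi'$ decreases on $[3/4,\infty)$. Hence $2\Phi(t/2)-\Phi(t)$ increases for $t\ge3/2$. It is positive at $3/2$, since $\Phi(3/4)\approx0.3530$ and $\Phi(3/2)\approx0.7035$. □

**Corollary 1.** *For $r=1/2$ and a board of conductance $a$, the electric imputation is asymptotically stable as $\delta\to0$ if and only if $a\le a^*$.*

*Proof.* By Theorem 2, the largest gain from defecting tends to $\max_{x\in[0,1]}(\Phi(ax)-x\Phi(a))$. By Lemma 9, this is zero exactly when $a\le a^*$. □

For the exact core, we must also handle very small and very large coalitions, where the error term in Theorem 2 is too coarse.

**Lemma 10.** *For every compact set $D'$ in the interior of $D$, there is $c>0$ such that for small $\delta$ and all $T\subseteq N$,*
$$v(N)-v(N\setminus T)\ge c\,\lambda(T\cap D')^{3/4}.$$

*Proof.* Cover a neighbourhood of $D'$ by finitely many fixed squares $B_l'$, with each $B_l$ in the interior of $D$. The density of $\lambda$ is bounded on $D'$. So some $B_l'$ contains at least $c\lambda(T\cap D')/\delta^2$ cells of $T$.

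Apply Lemma 3 to these cells with $W=\emptyset$. Here $\Lambda$ is the probability that $B_l$ is pivotal, which is bounded below by RSW. By Lemma 2, $v(N)-v(N\setminus T)\ge\frac14\Pr[\mathcal S\cap T\ne\emptyset]$, and the claim follows. □

**Lemma 11.** *There is a constant $K$ such that for small $\delta$, some vector $m\ge0$ satisfies, for all $C$,*
$$m(N\setminus C)\le v(N)-v(C),\qquad v(C)\le K\,m(C)^2.$$

*Proof.* Write $D[s,t]$ for the part of $D$ between fractions $s$ and $t$ of the way from source to target. Let $L$ be the set of cells that meet $D[0,1/4]$. Let $h(X)$ be the probability that $D$ is crossed, given that the survivors in $L$ are $X\cap L$.

For $s\in(0,1)$, the function $f_s=\mathbf 1_{h>s}$ is monotone. It vanishes unless $D[0,1/4]$ is crossed, so $Ef_s\le1-c$ by RSW. Define
$$m_L(i)=\int_0^1\sum_{S\ni i}\frac{\hat f_s(S)^2}{|S|}\,ds.$$
Note that $\int_0^1Ef_s(X\cap C)\,ds=v(C\cup(N\setminus L))$. So Lemma 2 gives
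$$m_L(C)\ge c\,v(C\cup(N\setminus L)),\qquad m_L(N\setminus C)\le v(N)-v(C\cup(N\setminus L))\le v(N)-v(C).$$

Let $w_L(C)$ be the probability that the survivors in $C$ cross $D[0,0.45]$. Such a crossing extends to a crossing of $D$ if $D[0.3,1]$ is crossed and $D[0.3,0.4]$ is crossed sideways. These last two events use no cell of $L$. By FKG and RSW, $v(C\cup(N\setminus L))\ge c\,w_L(C)$. Thus $w_L(C)\le Km_L(C)$.

Define $m_R$ and $w_R$ in the same way from the target side. The regions $D[0,0.45]$ and $D[0.55,1]$ use disjoint cells, so $v(C)\le w_L(C)w_R(C)$. Take $m=(m_L+m_R)/2$. □

**Theorem 3 (The Critical Core).** *Let $r=1/2$, and let $D$ be a board of conductance $a$. For all sufficiently small $\delta$, the core is non-empty if $a<a^*$, and empty if $a\ge3/2$.*

*Proof.* Suppose $a\ge3/2$. Take the preimages under $\psi$ of two disjoint horizontal strips of height $a/2-\epsilon$. For small $\delta$, the cells that meet them form two disjoint coalitions. By (P1) and Lemma 9, if $\epsilon$ is small, their values eventually sum to more than $v(N)$. So the core is empty.

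Suppose $a<a^*$. Normalize the game by setting $u=v/v(N)$, and divide the vector $m$ of Lemma 11 by $v(N)$. Write $T=N\setminus C$. For a fixed $K_0\ge1$, we then have
$$m(T)\le1-u(C),\qquad u(C)\le K_0\,m(C)^2,\qquad m(N)\le1.$$

By Lemma 9, the ratio of $x-\Phi(ax)/\Phi(a)$ to $x(1-x)$ is positive on $(0,1)$, with positive limits at both ends. So it is at least some $g\in(0,1]$. By Theorem 2, with $x=\lambda(C)$,
$$u(C)\le x-gx(1-x)+o(1).\tag{2}$$

Put $\epsilon=g/8$ and $\beta=g\epsilon^2/(16K_0)$. Choose a compact set $D'$ in the interior of $D$ with $\lambda(D')=1-\beta$, and let $\lambda'$ be $\lambda$ conditioned on $D'$. By Lemma 10, there is $t_0>0$ such that $\lambda'(T)\le t_0$ implies $1-u(C)\ge2\lambda'(T)$. Define
$$p=\epsilon m+\big(1-\epsilon m(N)\big)\lambda'.$$
Then $p\ge0$ and $p(N)=1$. Moreover,
$$p(C)\ge\epsilon m(C)+(1-\epsilon)\lambda'(C),\qquad p(T)\le\epsilon\big(1-u(C)\big)+\lambda'(T).\tag{3}$$
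We must show that $p(C)\ge u(C)$, or equivalently that $p(T)\le1-u(C)$.

*Case 1: $u(C)\le\epsilon^2/K_0$.* Then $p(C)\ge\epsilon\sqrt{u(C)/K_0}\ge u(C)$.

*Case 2: $\lambda'(T)\le t_0$.* Then $p(T)\le(\epsilon+\frac12)(1-u(C))\le1-u(C)$.

In the remaining cases $\lambda'(T)>t_0$, and (2) gives $x\ge\epsilon^2/(2K_0)$ for small $\delta$. In particular, $\beta\le gx/8$.

*Case 3: $x\le1/2$.* By (3), $p(C)\ge(1-\epsilon)(x-\beta)\ge x-gx/4$. By (2), $u(C)\le x-gx/2+o(1)$. Since $x$ is bounded away from zero, $p(C)\ge u(C)$ for small $\delta$.

*Case 4: $x>1/2$.* We have $1-x\ge(1-\beta)\lambda'(T)$ and $\epsilon,\beta\le g/8$. By (2),
$$(1-\epsilon)\big(1-u(C)\big)\ge(1-g/8)^2(1+g/2)\lambda'(T)-o(1)\ge(1+g/8)\lambda'(T)-o(1).$$
Since $\lambda'(T)>t_0$, this is at least $\lambda'(T)$ for small $\delta$. Now (3) gives $p(T)\le1-u(C)$.

All error terms are uniform in $C$, so $v(N)p$ is in the core. □

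The Hex board has conductance $1<a^*$, so this also completes the proof of Theorem 1.

## 6 Conclusions and Related Work

We showed that on large Hex boards, stability ends where percolation begins. At the threshold itself, it depends on the shape of the board.

The reliability extension is due to Bachrach, Meir, Feldman and Tennenholtz [3], who also asked for conditions under which its core is non-empty. Bachrach, Kash and Shah [2] proved that further failures preserve total balancedness. Bachrach and Shah [5] found by simulation that failures tend to stabilize weighted voting games, and Bachrach, Savani and Shah [4] studied failures in max games. We know of no earlier stability threshold for lattice networks, and no earlier bound like Theorem 2.

Our proofs rest on the theory of critical percolation, especially the work of Smirnov [18], Camia and Newman [7], Schramm and Smirnov [17], and Garban, Pete and Schramm [11, 12]. Lemmas 3 and 4 adapt the second moment method of [11]. The closest earlier result to Lemma 4 is their treatment of resampling a fixed set of bits [11, §8.2].

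Conformal invariance in domains with holes is not a new idea. It was examined numerically by Langlands, Pouliot and Saint-Aubin [14], and developed for annuli by Dubédat [9]. Lemmas 6 and 7 supply the form we need. The length–area argument goes back to Grötzsch. The weights $\sum_{S\ni i}\hat f(S)^2/|S|$ in Lemma 11 are Owen's Shapley values for variance [16]. They also appear in a conjecture of Kahn on intersecting families [10].

Several questions remain open. We have not decided whether the core is non-empty at $r=1/2$ for every conductance in $[a^*,3/2)$. Splitting the board in half first blocks at the root of $2\Phi(a/2)=\Phi(a)$, about $1.49$. Is that the true threshold? Our results also give no explicit board size. Is the Hex board stable at $r=1/2$ for every $n$? Finally, our agents are hexagonal cells. Do the same results hold when the agents are the links of a square grid?
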